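\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\def\E{{\mathbb E}}
\def\P{{\mathbb P}}
\def\R{{\mathbb R}}
\def\F{{\mathbf F}}
\def\cF{{\mathcal F}}
\def\cD{{\mathcal D}}
\def\dd{\,\mathrm{d}}
\def\ee{\mathrm{e}}
\def\loc{\ell^\infty_{\mathrm{loc}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\md}{mod}

\title{An integral test for the large-width functional limit\\ of deep neural networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A deep random neural network with a Lipschitz activation is known to converge in law to a Gaussian process, uniformly on compact sets of inputs, as its widths grow. We determine how much regularity this requires. Let $\rho$ be a modulus of continuity of the activation, in an averaged sense that allows jumps, and let $\rho_L$ be its $L$-fold iterate. Under a mild scaling condition on $\rho$ we prove that: i) networks with $L$ hidden layers converge if $\int_0\rho_L(t)\,t^{-1}(\log (1/t))^{-1/2}\dd t<\infty$; ii) this test is sharp for every modulus and every depth, so that for each $L$ some bounded continuous activation gives convergence with $L$ hidden layers and divergence with $L+1$; iii) for a Lipschitz activation the input gradients also converge uniformly, at all depths, if its derivative passes the test with $L=1$, and this is again sharp. The last result settles two questions of \citet{bracale} on the paths of the limit.
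\end{abstract}

\section{Introduction}\label{sec:intro}

\citet{neal} observed that a wide random network with one hidden layer is approximately a Gaussian process. \citet{lee}, \citet{matthews} and \citet{yang} extended this to deep networks, at the level of finite-dimensional distributions. The model is
\begin{equation}\label{net}
\begin{aligned}
f_i^{(1)}(x)&=\sum_{j=1}^{I}w_{i,j}^{(1)}x_j+b_i^{(1)},\\
f_i^{(l+1)}(x,n)&=\frac1{\sqrt{n_l}}\sum_{j=1}^{n_l}w_{i,j}^{(l+1)}\phi\big(f_j^{(l)}(x,n)\big)+b_i^{(l+1)},\qquad l=1,\dots,L,
\end{aligned}
\end{equation}
with input $x\in\R^I$, activation $\phi$, and widths $n_l=n_l(n)$ that tend to infinity with $n$. \citet{bracale} proved the functional version. For Gaussian parameters, equal widths and Lipschitz $\phi$, the sequence of all units of a layer converges weakly in $C(\R^I;\R^\infty)$, and the limit is locally $\gamma$-H\"older for every $\gamma<1$. They asked whether the limit is locally Lipschitz, and whether it is differentiable when $\phi$ is.

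Their theorem has since been extended in several ways. \citet{hanin} allows unequal widths, weights with finite moments of all orders, and absolutely continuous activations with a polynomially bounded derivative. \citet{bassetti} treat convolutional networks under finitely many moments and a similar local Lipschitz condition. Rates in the supremum norm were obtained by \citet{bgrs} for Lipschitz activations, by \citet{fhmnp} for smooth ones, and by \citet{wiederhold} for shallow polynomial networks. \citet{fhmnp} also control derivatives, uniformly for smooth activations and in Sobolev norm for the ReLU. As for the limit itself, \citet{dilillo} show that on the sphere it is $C^1$ for a class of activations containing the ReLU, and \citet{holz} compute its Sobolev smoothness for many common activations.

All of these functional limit theorems need a locally Lipschitz activation, whereas the finite-dimensional limit needs hardly any regularity. In this paper we locate the point at which the functional limit breaks down. It depends on the depth, and it is given by the integral
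\begin{equation}\label{test}
\cD(\psi)=\int_0^{1/\ee}\frac{\psi(t)}{t\sqrt{\log(1/t)}}\dd t ,
\end{equation}
familiar from the theory of Gaussian processes \citep{dudley,marcus,fernique}, evaluated at the $L$-fold iterate $\rho_L$ of an averaged modulus $\rho$ of $\phi$.
\begin{itemize}
\item[i)] If $\cD(\rho_L)<\infty$, the network converges uniformly on compact sets (Theorem~\ref{thm1}). This covers at every depth the activations mentioned above, H\"older activations, sign and staircase functions, and all monotone activations that are square integrable for Gaussian laws.
\item[ii)] If the modulus is attained in $L^2$, the test is also necessary, and every modulus is attained by some continuous activation (Theorem~\ref{thm2}). The last depth at which convergence holds can be any prescribed number (Corollary~\ref{cor}).
\item[iii)] If $\phi$ is Lipschitz and the modulus $\rho$ of $\phi'$ has $\cD(\rho)<\infty$, the limit is $C^1$, the gradients converge uniformly, and Lipschitz constants converge in law (Theorem~\ref{thm3}). This applies to the ReLU, for which the order of magnitude of the Lipschitz constant was studied by \citet{geuchen} and \citet{dirksen}. If $\cD(\rho)=\infty$, both questions of \citet{bracale} have a negative answer for some $C^1$ activation with that modulus (Theorem~\ref{thm4}).
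\end{itemize}

With one hidden layer the network is a sum of iid processes, and i) can be deduced from the bracketing theorem of \citet{ossiander}. The difficulty is depth. A later layer is indexed by a random subset of a Euclidean space of growing dimension, and the Kolmogorov--Chentsov criterion used by \citet{bracale} applies neither to logarithmic moduli nor to jumps. Our main tool (Lemma~\ref{lem:layer}) says that one layer transforms the metric entropy of this set essentially by one application of $\rho$, with constants that do not depend on any width.

Section~\ref{sec:setting} gives the assumptions and Section~\ref{sec:plan} the strategy. Section~\ref{sec:limits} contains the results and the central arguments, and Section~\ref{sec:disc} discusses their scope. The remaining proofs are in the supplementary material (SM).

\section{Setting}\label{sec:setting}

All parameters are independent. The biases are centred Gaussian with variance $\sigma_b^2>0$. The weights are identically distributed and centred, have variance $\sigma_w^2>0$, and satisfy $\E\ee^{\lambda w}\le\ee^{\kappa^2\lambda^2/2}$ for all real $\lambda$. Our negative results assume Gaussian weights. No relation between the widths is imposed. We write $\cF_l$ for the $\sigma$-field of the first $l$ layers, $\|\cdot\|$ for the Euclidean norm, and $K$ for a closed ball of positive radius in $\R^I$. Constants $c,C>0$ may change from line to line and never depend on the widths. The probability space is complete and our index sets are Borel images of balls, so the suprema below are measurable.

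We use \eqref{net} for all $i\ge1$ and set $\F^{(l)}(n)=(f_i^{(l)}(\cdot,n))_{i\ge1}$. For $l\geq1$, the limit $\F^{(l+1)}=(f_i^{(l+1)})_{i\ge1}$ consists of iid centred Gaussian processes with covariance
\begin{equation}\label{cov}
\E f_1^{(l+1)}(x)f_1^{(l+1)}(y)=\sigma_b^2+\sigma_w^2\,\E\,\phi(f_1^{(l)}(x))\,\phi(f_1^{(l)}(y)).
\end{equation}

\begin{definition}[modulus]\label{def:mod}
A modulus is a continuous, strictly increasing function $\rho:[0,\infty)\to[0,\infty)$ with $\rho(0)=0$ such that, for some $\alpha\in(0,1)$,
\begin{equation}\label{alpha}
\rho(\lambda t)\le\lambda^\alpha\rho(t),\qquad \lambda\ge1,\ t\ge0 .
\end{equation}
We write $\rho_L=\rho\circ\dots\circ\rho$ ($L$ times), and $\rho_0$ for the identity.
\end{definition}

A modulus is countably subadditive and satisfies $\rho(t)\ge ct$ on bounded intervals. Compositions of moduli are moduli. For a modulus $\psi$, $\cD(\psi)$ is finite if and only if $\sum_j2^{j/2}\psi(\exp(-2^j))$ is, and this property is unchanged when $\psi(t)$ is replaced by $\psi(Ct^c)$.

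The next definition is a weighted form of the averaged moduli of \citet{sendov}. For a Borel function $\chi:\R\to\R$ let $\osc_\chi(s,t)=\sup_{|u|\le t}|\chi(s+u)-\chi(s)|$.

\begin{definition}[mean modulus]
A modulus $\rho$ is a mean modulus of $\chi$ if for every $\lambda>0$
\begin{equation}\label{mean}
\int_\R\osc_\chi(s,t)^2\,\ee^{-\lambda s^2}\dd s\le C_\lambda\,\rho(t)^2,\qquad 0<t\le1 .
\end{equation}
It is exact if, in addition, there are $c,r_0>0$ such that
\begin{equation}\label{exact}
\frac1t\int_0^t\int_{-r_0}^{r_0}|\chi(s+u)-\chi(s)|^2\dd s\dd u\ge c\,\rho(t)^2,\qquad 0<t\le1 .
\end{equation}
\end{definition}

Condition \eqref{mean} implies that
\begin{equation}\label{growth}
\chi\text{ is continuous a.e., and }|\chi(s)|\le C_\lambda\ee^{\lambda s^2}\text{ for every }\lambda>0 .
\end{equation}
For the first claim let $t\to0$. For the second, the oscillation of $\chi$ on $[s,s+1]$ is at most $2\osc_\chi(v,1)$ for each $v$ in that interval; average over $v$ and add up unit intervals. The same growth condition appears in \citet{long}. By \eqref{growth}, the bound \eqref{mean} extends to any bounded range of $t$. Moreover, if $b$ is a bias, $\zeta\in\R$ and $\lambda\le1/(4\sigma_b^2)$, the density of $b+\zeta$ at $s$ is at most $C\ee^{2\lambda\zeta^2}\ee^{-\lambda s^2}$. So, for $t$ in a bounded range,
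\begin{equation}\label{shift}
\E\osc_\chi(b+\zeta,t)^2\le C_\lambda\,\ee^{2\lambda\zeta^2}\rho(t)^2 .
\end{equation}

\noindent\textbf{Remark} (examples). The moduli $t^\beta$, $0<\beta<1$, pass the test $\cD(\rho_L)<\infty$ for every $L$. An absolutely continuous $\phi$ with polynomially bounded derivative has mean modulus $\sqrt t$. More generally, suppose that $|\phi(s')-\phi(s)|^p\le V(s')-V(s)$ for $s\le s'$, where $p\ge2$ and $V$ is nondecreasing and satisfies \eqref{growth}. Then
\[
\int_k^{k+1}\osc_\phi(s,t)^p\dd s\le2t\,\big(V(k+2)-V(k-1)\big),
\]
and H\"older's inequality shows that $t^{1/p}$ is a mean modulus. This includes H\"older functions. With $p=2$ and $V=\pm2\phi|\phi|$ it also includes every monotone $\phi$ such that $\int\phi(s)^2\ee^{-\lambda s^2}\dd s<\infty$ for all $\lambda>0$. For Gaussian weights, that condition just says that \eqref{cov} is finite for $l=1$.

\medskip
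The \emph{features} of the network are $h^{(0)}(x)=x$ and $h^{(l)}(x,n)=n_l^{-1/2}(\phi(f_i^{(l)}(x,n)))_{i\le n_l}$. Thus $f_i^{(l+1)}(x,n)=b_i^{(l+1)}+\ip{w_i^{(l+1)}}{h^{(l)}(x,n)}$, where $w_i^{(l+1)}$ is a row of weights. When $\phi$ is Lipschitz, $\phi'$ denotes a fixed bounded Borel version of its derivative. For $\nu\le I$ we let $\partial_\nu h^{(0)}$ be the $\nu$-th basis vector and define, at every $x$,
\begin{align*}
\partial_\nu f_i^{(l+1)}(x,n)&=\ip{w_i^{(l+1)}}{\partial_\nu h^{(l)}(x,n)},\\
\partial_\nu h^{(l)}(x,n)&=n_l^{-1/2}\big(\phi'(f_i^{(l)}(x,n))\,\partial_\nu f_i^{(l)}(x,n)\big)_{i\le n_l}.
\end{align*}
For $l\ge1$ both kinds of feature map have the form
\begin{equation}\label{form}
H(x)=n_l^{-1/2}\big(X_i(x)\big)_{i\le n_l},\qquad X_i(x)=Y_i(x)\,\chi\big(f_i^{(l)}(x,n)\big),
\end{equation}
with $(\chi,Y_i)$ equal to $(\phi,1)$ or to $(\phi',\partial_\nu f_i^{(l)}(\cdot,n))$. Given $\cF_{l-1}$, the processes $X_i$ are iid.

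\section{Plan sketch}\label{sec:plan}

Since $\phi$ may jump, we work in the space $\loc$ of sequences of locally bounded functions on $\R^I$, with uniform convergence of each coordinate on compact sets. It contains $C(\R^I;\R^\infty)$ as a closed subspace. For a map $g$ on $K$ let $\md(g,\delta)=\sup\{\|g(x)-g(y)\|:x,y\in K,\ \|x-y\|\le\delta\}$.

\begin{definition}[convergence in distribution]
We write $Z(n)\stackrel d\to Z$ in $\loc$ if $\E^*\Psi(Z(n))\to\E\Psi(Z)$ for all bounded continuous $\Psi$, where $\E^*$ is outer expectation. Random maps $g(n)$ on $K$ are asymptotically equicontinuous if $\lim_{\delta\to0}\limsup_n\P(\md(g(n),\delta)>\epsilon)=0$ for all $\epsilon>0$.
\end{definition}

For processes with continuous paths, this is ordinary weak convergence in $C(\R^I;\R^\infty)$. We use two classical results. The first combines Theorems 1.5.4, 1.5.7, 1.6.1 and Addendum 1.5.8 of \citet{vdv}. For the second see \citet{fernique}.

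\begin{prop}[criterion for convergence]\label{prop:conv}
Suppose that the finite-dimensional distributions of $Z(n)\in\loc$ converge to those of $Z$, and that each coordinate of $Z(n)$ is asymptotically equicontinuous on each ball. Then $Z$ has a continuous version and $Z(n)\stackrel d\to Z$ in $\loc$.
\end{prop}

\begin{prop}[Gaussian suprema]\label{prop:gauss}
Let $(Z_s)$ and $(W_s)$ be countable centred Gaussian families. (a) If $\E(W_s-W_{s'})^2\le\E(Z_s-Z_{s'})^2$ for all $s,s'$, then $\E\sup W_s\le\E\sup Z_s$. (b) The variable $\sup|Z_s|$ is either integrable or a.s.\ infinite.
\end{prop}

We measure feature sets by entropy numbers, indexed as in \citet{talagrand}. For bounded $T\subset\R^m$ let $e_0(T)=\sup_T\|t\|$ and $T_0=\{0\}$. For $j\ge1$ let $e_j(T)$ be the least radius for which at most $\exp(2^j)$ closed balls cover $T$. Let $T_j$ be the set of their centres, chosen of norm at most $e_0(T)$, and let $\pi_jt$ be a point of $T_j$ nearest to $t$. The \emph{links of level $p$} are the vectors $\pi_{p+1}t-\pi_pt$, $t\in T$. There are at most $\exp(3\cdot2^p)$ of them, each of norm at most $2e_p(T)$. For $\delta\le1$, a ball in $\R^m$ is covered by $(3/\delta)^m$ balls of $\delta$ times its radius. Hence
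\begin{equation}\label{vol}
e_{p+1}(T)\le3\exp(-2^p/m)\,e_j(T),\qquad p\ge j\ge0 .
\end{equation}
For $\psi$ a modulus or the identity, put
\[
\Gamma_j^\psi(T)=\sum_{p\ge j}2^{p/2}\psi(e_p(T)),\qquad\Gamma_j=\Gamma_j^{\rm id},\qquad\eta_j(T)=2^{-j/2}\,\Gamma_j(T).
\]
For a row of weights $w\in\R^m$, the usual chaining argument gives
\begin{equation}\label{chain}
\P\Big(\sup_{t\in T}|\ip w{t-\pi_jt}|>7\kappa v\,\Gamma_j(T)\Big)\le\exp(-v^22^j),\qquad v\ge1 .
\end{equation}
Indeed, $t-\pi_jt$ is a sum of links of levels $p\ge j$. The inner product of $w$ with a link of level $p$ exceeds $7\kappa v2^{p/2}e_p(T)$ in absolute value with probability at most $2\exp(-6v^22^p)$, and a union bound concludes. Taking $j=0$, we get for $\chi$ as in \eqref{growth} and $q\geq1$
\begin{equation}\label{env}
\Gamma_0(T)\le R\quad\Longrightarrow\quad\E\sup_{t\in T}\big(|\ip wt|+|\chi(b+\ip wt)|\big)^q\le C_{q,R}.
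\end{equation}

\begin{definition}[small sets]
A sequence of random bounded sets $T(n)$, in Euclidean spaces of any dimensions, is $\psi$-small if $e_0(T(n))$ is bounded in probability and
\[
\lim_{j\to\infty}\limsup_{n}\P\big(\Gamma_j^\psi(T(n))>\epsilon\big)=0\quad\text{for every }\epsilon>0.
\]
It is small if this holds with $\psi$ the identity.
\end{definition}

A $\psi$-small sequence is small, and for a small sequence $\Gamma_0(T(n))$ is bounded in probability. The argument has four steps.

\textbf{Step A)} Identify the finite-dimensional limit.

\textbf{Step B)} Show that a layer maps $(\psi\circ\rho)$-small sets to $\psi$-small sets. The test says that $K$ is $\rho_L$-small, so $L$ layers can be crossed.

\textbf{Step C)} Deduce asymptotic equicontinuity and apply Proposition~\ref{prop:conv}.

\textbf{Step D)} For the converse, bound the increments of the limit from below by $\rho_L$ and apply Proposition~\ref{prop:gauss}.

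\section{Large-width functional limits}\label{sec:limits}

\subsection{Limit of the network under the integral test}

Step A is essentially known; see \citet{hanin} and \citet{bassetti} for continuous activations. SM A proves the form that we need.

\begin{lemma}[finite-dimensional limit]\label{lem:fidi}
If $\phi$ satisfies \eqref{growth} and $l\ge2$, the finite-dimensional distributions of $\F^{(l)}(n)$ converge to those of $\F^{(l)}$. If $\phi$ is Lipschitz and $\phi'$ is continuous a.e., they converge jointly with those of all $\partial_\nu f_i^{(l)}(\cdot,n)$.
\end{lemma}

The next lemma is the heart of Step B. The truncation level in its proof is the one used in bracketing arguments \citep{ossiander}, and \eqref{lusin} is a pointwise inequality in the manner of \citet{hajlasz}. We cover the large coordinates by a volume estimate. This yields a Euclidean covering, which can be passed on to the next layer.

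\begin{lemma}[entropy of one layer]\label{lem:layer}
Let $\chi$ have mean modulus $\rho$ and let $R\ge1$. There is $C=C(\chi,\rho,R,\kappa,\sigma_b)$ with the following property. Let $m,N,j\ge1$ and $T\subset\R^m$ with $\Gamma_0(T)\le R$. Let $(b_i,w_i)_{i\le N}$ be independent biases and rows of weights. Let either $Y_i=1$ for all $i$, or $Y_i=\ip{w_i}u$ for a fixed $u$ with $\|u\|\le R$. Then, with probability at least $1-\exp(-2^{j+1})$, the set
\[
\Big\{N^{-1/2}\big(Y_i\,\chi(b_i+\ip{w_i}t)\big)_{i\le N}:\ t\in T\Big\}
\]
is covered by $\exp(C2^j)$ balls of radius $C\rho(\eta_j(T))$.
\end{lemma}

\begin{proof}
Write $k=2^j$, $\eta=\eta_j(T)\le R$, $U=7\kappa R$ and $z_i(t)=b_i+\ip{w_i}t$. If $\eta=0$, then $T$ has at most $\ee^k$ points and there is nothing to prove. Otherwise fix $t_0\in T_j$ and consider the cell $\{t\in T:\pi_jt=t_0\}$. There are at most $\ee^k$ cells, so it suffices to cover the image of this one, with failure probability at most $\ee^{-3k}$.

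\emph{A pointwise bound.} Let $M(s)=\sum_p2^{1-p}\osc_\chi(s,2^p\eta)$, summed over the $p\ge0$ with $2^p\eta\le\max(R,2U)$. Choosing the least $p\ge0$ with $|y|\le2^p\eta$, we get
\begin{equation}\label{lusin}
|\chi(s+y)-\chi(s)|\le M(s)\,(1+|y|/\eta),\qquad|y|\le U .
\end{equation}
Define
\[
A_i=|Y_i|\,M(z_i(t_0)),\qquad B_i=2|Y_i|\sup_{t\in T\cup\{t_0\}}|\chi(z_i(t))|\ \mathbf 1\Big\{\sup_{t\in T}|\ip{w_i}{t-\pi_jt}|>U\Big\},
\]
and $D_i=A_i+B_i$. For $t$ in the cell, the increments $\Delta_i(t)=Y_i\,(\chi(z_i(t))-\chi(z_i(t_0)))$ satisfy
\begin{equation}\label{incr}
|\Delta_i(t)|\le D_i+A_i\,|\ip{w_i}{t-t_0}|/\eta .
\end{equation}

\emph{Moments.} By \eqref{alpha}, \eqref{shift} and Minkowski's inequality,
\[
\E[M(z_i(t_0))^2\mid w_i]\le C_\lambda\exp(2\lambda\ip{w_i}{t_0}^2)\,\rho(\eta)^2 .
\]
Take $\lambda,\mu>0$ small in terms of $\kappa$, $\sigma_b$ and $R$. H\"older's inequality then gives, for every unit vector $v$,
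\begin{equation}\label{Amom}
\E\big[A_i^2\exp(\mu\ip{w_i}v^2)\big]\le C\rho(\eta)^2 .
\end{equation}
By \eqref{chain}, applied with the value $R/\Gamma_j(T)\ge1$, the event in the definition of $B_i$ has probability at most $\exp(-R^2/\eta^2)$. So \eqref{env} and the Cauchy--Schwarz inequality give $\E B_i^2\le C\exp(-R^2/(2\eta^2))\le C\rho(\eta)^2$. Hence $\E D_i^2\le C\rho(\eta)^2$.

\emph{Truncation.} Put $a=\rho(\eta)\sqrt{N/k}$ and $\theta_i=\min(1,a/D_i)$, with $\theta_i=1$ if $D_i=0$. Define the random seminorm $|v|_*^2=\sum_i\min(A_i,a)^2\ip{w_i}v^2$. For $0\le x\le1$ and $y\ge0$ we have $\ee^{xy}\le1+x\ee^y$. By independence, for each unit vector $v$,
\begin{align*}
\E\exp\Big(a^{-2}\sum_i\min(D_i,a)^2\Big)&\le\big(1+3a^{-2}\E D_1^2\big)^N\le\ee^{Ck},\\
\E\prod_{i:\,\theta_i<1}\frac3{\theta_i}&\le\big(1+3a^{-2}\E D_1^2\big)^N\le\ee^{Ck},\\
\E\exp\big(\mu a^{-2}|v|_*^2\big)&\le\big(1+a^{-2}\E[A_1^2\exp(\mu\ip{w_1}v^2)]\big)^N\le\ee^{Ck}.
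\end{align*}
Apply Markov's inequality, and for the third bound take a union over all links of levels $p\ge j$. With a larger $C$, the following hold together with probability at least $1-\ee^{-3k}$:
\begin{equation}\label{three}
\sum_i\min(D_i,a)^2\le Ca^2k,\qquad\prod_{i:\,\theta_i<1}\frac3{\theta_i}\le\ee^{Ck},\qquad|v|_*\le Ca\,2^{p/2}e_p(T),
\end{equation}
the last one for every link $v$ of every level $p\ge j$. Summing over links gives $|t-t_0|_*\le Ca\Gamma_j(T)=Ca\sqrt k\,\eta$ on the cell. Now $\theta_iD_i=\min(D_i,a)$ and $\theta_iA_i\le\min(A_i,a)$, so \eqref{incr} yields
\[
\Big(\sum_i\theta_i^2\Delta_i(t)^2\Big)^{1/2}\le Ca\sqrt k=C\sqrt N\rho(\eta)=:r .
\]

\emph{Covering.} The coordinates of $\Delta(t)$ with $\theta_i=1$ form a vector of norm at most $r$. The other coordinates lie in the ellipsoid with semi-axes $r/\theta_i>r$. Take a maximal $r$-separated subset of this ellipsoid. The open balls of radius $r/2$ around its points are disjoint and lie in the ellipsoid dilated by $3/2$. Comparing volumes, there are at most $\prod_{\theta_i<1}3/\theta_i$ points. By \eqref{three}, the vectors $\Delta(t)$ are therefore covered by $\ee^{Ck}$ balls of radius $\sqrt2\,r$. Dividing by $\sqrt N$ ends the proof.
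\end{proof}

\begin{lemma}[propagation]\label{lem:prop}
Let $\phi$ have mean modulus $\rho$, and let $\psi$ be a modulus or the identity. If $h^{(l-1)}(K,n)$ is $(\psi\circ\rho)$-small, then $h^{(l)}(K,n)$ is $\psi$-small.
\end{lemma}

\begin{proof}
The function $\tilde\psi=\psi\circ\rho$ satisfies \eqref{alpha}, and $\eta_j(T)=\sum_{p\ge j}2^{(p-j)/2}e_p(T)$. By subadditivity, and since $\alpha<1$,
\begin{equation}\label{hardy}
\sum_{j\ge J}2^{j/2}\tilde\psi(\eta_j(T))\le\sum_{p\ge J}\tilde\psi(e_p(T))\sum_{j\le p}2^{j/2+\alpha(p-j)/2}\le C\,\Gamma_J^{\tilde\psi}(T).
\end{equation}
Let $T=h^{(l-1)}(K,n)$ and $S=h^{(l)}(K,n)$. Condition on $\cF_{l-1}$ and suppose that $\Gamma_0(T)\le R$. By \eqref{env}, the conditional mean of $e_0(S)^2$ is bounded in terms of $R$. Thus $e_0(S)$ is bounded in probability. By Lemma~\ref{lem:layer} there is an integer $q=q(R)$ such that $e_{j+q}(S)\le C\rho(\eta_j(T))$ for all $j\ge J$, except with conditional probability $\sum_{j\ge J}\exp(-2^{j+1})$. When these bounds hold, \eqref{hardy} gives $\Gamma_{J+q}^\psi(S)\le C\Gamma_J^{\tilde\psi}(T)$. Let $n$, then $J$, then $R$ tend to infinity.
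\end{proof}

Step C is the following lemma, proved in SM B.

\begin{lemma}[equicontinuity]\label{lem:equi}
Suppose that $\phi$ has a mean modulus and that $h^{(l)}(K,n)$ is small for $0\le l\le L$. Then each $f_i^{(L+1)}(\cdot,n)$ is asymptotically equicontinuous on $K$. The same holds for $\partial_\nu f_i^{(L+1)}(\cdot,n)$ if, in addition, $\phi$ is Lipschitz, $\phi'$ has a mean modulus, and $\partial_\nu h^{(l)}(K,n)$ is small for $0\le l\le L$.
\end{lemma}

\begin{theorem}[functional limit]\label{thm1}
Let $L\ge1$ and let $\phi$ have a mean modulus $\rho$ with $\cD(\rho_L)<\infty$. Then $\F^{(L+1)}$ has a continuous version and $\F^{(L+1)}(n)\stackrel d\to\F^{(L+1)}$ in $\loc$. If $\phi$ is continuous, the convergence holds in $C(\R^I;\R^\infty)$.
\end{theorem}

\begin{proof}
By \eqref{vol}, $e_{p+1}(K)\le C\exp(-2^p/I)$, so $K=h^{(0)}(K)$ is $\rho_L$-small. By Lemma~\ref{lem:prop}, $h^{(l)}(K,n)$ is $\rho_{L-l}$-small, and hence small, for every $l\le L$. Lemmas~\ref{lem:fidi} and~\ref{lem:equi} now give the hypotheses of Proposition~\ref{prop:conv}.
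\end{proof}

\subsection{Necessity of the integral test}

Step D uses two lemmas of a classical kind, proved in SM C. The first is a version of the lower bound of \citet{marcus}. The second is a lacunary series construction.

\begin{lemma}[unboundedness]\label{lem:unb}
Let $Z$ be a centred Gaussian process on an interval, with $\|Z(s)-Z(s')\|_{L^2}\ge c\,\psi(|s-s'|)$ for a modulus $\psi$. If $\cD(\psi)=\infty$, there are finite sets $F_J$ such that $\E\max_{F_J}Z\to\infty$.
\end{lemma}

\begin{lemma}[extremal function]\label{lem:lac}
For every modulus $\rho$ there are $c>0$ and a $2\pi$-periodic $\chi:\R\to[1,3]$, satisfying $|\chi(s)-\chi(s')|\le\rho(|s-s'|)$, with the following property. For every $t>0$ there is an integer $k\ge1/t$ such that
\begin{equation}\label{lac}
\int_{-\pi}^\pi|P\chi(s)-Q\chi(s+u)|^2\dd s\ge c\,\rho(\min(t,1))^2\,P^2\sin^2(ku),\qquad P,Q,u\in\R .
\end{equation}
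Moreover, $\rho$ is an exact mean modulus of $\chi$.
\end{lemma}

\begin{theorem}[characterization]\label{thm2}
Let the weights be Gaussian and let $\rho$ be an exact mean modulus of $\phi$. For each $L\ge1$ the following are equivalent:
\begin{itemize}
\item[(a)] $\cD(\rho_L)<\infty$;
\item[(b)] $\F^{(L+1)}$ has a continuous version;
\item[(c)] $\F^{(L+1)}(n)$ converges in distribution in $\loc$.
\end{itemize}
If they fail, then $\sup_K|f_1^{(L+1)}(\cdot,n)|\to\infty$ in probability for every ball $K$.

Consequently, for any modulus $\rho$, the functional limit with $L$ hidden layers holds for all $\phi$ satisfying $|\phi(s)-\phi(s')|\le\rho(|s-s'|)$ if and only if $\cD(\rho_L)<\infty$.
\end{theorem}

\begin{proof}
By Theorem~\ref{thm1}, (a) implies (b) and (c). For the converse, fix $x\ne y$ in $K$ and let $d_l=\|f_1^{(l)}(y)-f_1^{(l)}(x)\|_{L^2}$. We claim that $d_{l+1}\ge c\rho(d_l)$, with $c$ independent of $x,y$.

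In law, $f_1^{(l)}=b+Z$, where $Z$ is a centred Gaussian process independent of the bias $b$. Its variance is bounded on $K$, by \eqref{cov} and \eqref{growth}. Let $D=Z(y)-Z(x)$ and $t=d_l$, which we may assume positive. Then $Z(x)=\beta D/t+Z'$, where $Z'$ is independent of $D$, and both $\beta$ and the variance of $Z'$ are bounded. So there is $A$ such that $\P(|Z(x)|\le A\mid D=u)\ge1/2$ for $0\le u\le t$. Given $Z$ with $|Z(x)|\le A$, the density of $b+Z(x)$ is bounded below on $[-r_0,r_0]$. The density of $D$ on $[0,t]$ is at least $c/t$. Therefore
\[
d_{l+1}^2=\sigma_w^2\,\E|\phi(b+Z(x)+D)-\phi(b+Z(x))|^2\ge\frac ct\int_0^t\int_{-r_0}^{r_0}|\phi(s+u)-\phi(s)|^2\dd s\dd u .
\]
Since $t$ is bounded, \eqref{exact} proves the claim.

As $d_1=\sigma_w\|x-y\|$, we obtain $d_{L+1}\ge c\rho_L(\|x-y\|)$. Suppose that (a) fails. Lemma~\ref{lem:unb}, applied on a segment in $K$, and Proposition~\ref{prop:gauss}(b) show that $f_1^{(L+1)}$ is a.s.\ unbounded on a countable subset of $K$. This excludes (b). Lemma~\ref{lem:fidi}, applied to large finite parts of that subset, shows that $\sup_K|f_1^{(L+1)}(\cdot,n)|\to\infty$ in probability. This excludes (c). The last assertion follows from Theorem~\ref{thm1} and from the choice $\phi=\chi$ of Lemma~\ref{lem:lac}.
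\end{proof}

For example, let $\rho(t)=(\log(1/t))^{-\beta}$ near $0$. One hidden layer passes the test exactly when $\beta>1/2$, and two hidden layers never do. The modulus $\exp(-(\log(1/t))^\beta)$, $0<\beta<1$, passes at every depth. All intermediate behaviours occur.

\begin{corollary}[critical depth]\label{cor}
Let the weights be Gaussian. For every $L\ge1$ there is a bounded, uniformly continuous activation for which the network converges in distribution in $C(\R^I;\R^\infty)$ if and only if it has at most $L$ hidden layers.
\end{corollary}

The supremum inside the integral \eqref{mean} cannot be dropped, and (b) does not imply (c) for an arbitrary continuous activation. This is shown by the next result. It is proved in SM D, together with the corollary.

\begin{prop}[a continuous limit without functional convergence]\label{prop:spike}
Let the weights be Gaussian, $n_1=n$ and $0<\gamma<1/2$. There is a bounded continuous $\phi$ with $\|\phi(\cdot+u)-\phi\|_{L^2(\R)}\le C|u|^\gamma$ such that every $f_1^{(l)}$ has a locally H\"older version, but $\sup_{\|x\|\le1}|f_1^{(2)}(x,n)|$ is not bounded in probability.
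\end{prop}

\subsection{Limit of the gradients}

For gradients the test does not depend on the depth. The rough function $\phi'$ is only ever applied to the units, and these are regular. The following lemma is proved in SM E.

\begin{lemma}[entropy of the gradient features]\label{lem:grad}
Let $\phi$ be Lipschitz and let $\phi'$ have a mean modulus $\rho$ with $\cD(\rho)<\infty$. Then, for all $l$ and $\nu$, $h^{(l)}(K,n)$ is $\rho$-small and $\partial_\nu h^{(l)}(K,n)$ is small.
\end{lemma}

\begin{theorem}[functional limit with gradients]\label{thm3}
Let $\phi$ be Lipschitz and let $\phi'$ have a mean modulus $\rho$ with $\cD(\rho)<\infty$. For every $l\ge2$ the processes $f_i^{(l)}$ have $C^1$ versions, and
\[
\big(f_i^{(l)}(\cdot,n),\,\partial_\nu f_i^{(l)}(\cdot,n)\big)_{i,\nu}\stackrel d\to\big(f_i^{(l)},\,\partial_\nu f_i^{(l)}\big)_{i,\nu}\qquad\text{in }\loc .
\]
The Lipschitz constant of $f_i^{(l)}(\cdot,n)$ on a ball $K$ converges in distribution to $\max_K\|\nabla f_i^{(l)}\|$.
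\end{theorem}

\begin{proof}
Lemmas~\ref{lem:fidi}, \ref{lem:equi} and~\ref{lem:grad} and Proposition~\ref{prop:conv} give convergence to a continuous limit $(f_i^{(l)},V_{i,\nu})$. For fixed $x$, each preactivation has a density. It therefore a.s.\ avoids the null set where $\phi'$ is not the derivative of $\phi$. By the chain rule and Fubini's theorem, $\partial_\nu f_i^{(l)}(\cdot,n)$ is a.s.\ the weak derivative of the Lipschitz function $f_i^{(l)}(\cdot,n)$. This relation defines a closed subset of $\loc$, so by the portmanteau theorem $V_{i,\nu}$ is the weak derivative of $f_i^{(l)}$. A continuous function with continuous weak derivatives is $C^1$. Finally, the Lipschitz constant on $K$ is the essential supremum of the norm of the gradient, and this functional is continuous for uniform convergence.
\end{proof}

The condition is again the best possible, as we prove in SM F.

\begin{theorem}[failure of differentiability]\label{thm4}
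Let the weights be Gaussian and let $\rho$ be a modulus with $\cD(\rho)=\infty$. There is a $C^1$ activation with $1\le\phi'\le3$ and $|\phi'(s)-\phi'(s')|\le\rho(|s-s'|)$ such that the following holds for every $l\ge2$. Almost surely, the continuous version of $f_1^{(l)}$ is Lipschitz on no ball, and its points of non-differentiability are dense.
\end{theorem}

\section{Discussion}\label{sec:disc}

The Lipschitz hypothesis in the functional limit theorem for deep networks can be replaced by the condition $\cD(\rho_L)<\infty$, and by no weaker condition on the modulus. The same integral, applied once to the modulus of $\phi'$, decides whether differentiability passes to the limit.

The results have some limitations. The equivalence in Theorem~\ref{thm2} concerns classes of activations with a given modulus, and individual activations with an exact modulus. It does not classify every activation, and Proposition~\ref{prop:spike} shows that continuity of the limit cannot do so either. Moduli are subject to \eqref{alpha}. The biases must be non-degenerate. Our weights are sub-Gaussian, so for locally Lipschitz activations \citet{hanin} and \citet{bassetti} allow heavier tails than we do. Finally, we give no rates. Since Lemma~\ref{lem:layer} is non-asymptotic, it may be useful for that purpose.

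\begin{thebibliography}{99}\small
\bibitem[Balasubramanian et al.(2024)]{bgrs} K.~Balasubramanian, L.~Goldstein, N.~Ross and A.~Salim. Gaussian random field approximation via Stein's method with applications to wide random neural networks. \emph{Appl. Comput. Harmon. Anal.} 72, 2024.
\bibitem[Bassetti and De Palma(2026)]{bassetti} F.~Bassetti and V.~De Palma. Gaussian equivalence for CNN with non-Gaussian weights. arXiv:2610.25928, 2026.
\bibitem[Bracale et al.(2021)]{bracale} D.~Bracale, S.~Favaro, S.~Fortini and S.~Peluchetti. Large-width functional asymptotics for deep Gaussian neural networks. \emph{ICLR}, 2021. arXiv:2102.10307.
\bibitem[Di Lillo et al.(2025)]{dilillo} S.~Di Lillo, D.~Marinucci, M.~Salvi and S.~Vigogna. Fractal and regular geometry of deep neural networks. arXiv:2504.06250, 2025.
\bibitem[Dirksen et al.(2025)]{dirksen} S.~Dirksen, P.~Finke, P.~Geuchen, D.~St\"oger and F.~Voigtlaender. Optimal estimates for the $\ell^p$-Lipschitz constants of deep random ReLU neural networks. arXiv:2506.19695, 2025.
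\bibitem[Dudley(1967)]{dudley} R.~M. Dudley. The sizes of compact subsets of Hilbert space and continuity of Gaussian processes. \emph{J. Funct. Anal.} 1:290--330, 1967.
\bibitem[Favaro et al.(2025)]{fhmnp} S.~Favaro, B.~Hanin, D.~Marinucci, I.~Nourdin and G.~Peccati. Quantitative CLTs in deep neural networks. \emph{Probab. Theory Related Fields} 191, 2025.
\bibitem[Fernique(1975)]{fernique} X.~Fernique. R\'egularit\'e des trajectoires des fonctions al\'eatoires gaussiennes. \emph{Lecture Notes in Math.} 480:1--96, 1975.
\bibitem[Geuchen et al.(2023)]{geuchen} P.~Geuchen, D.~St\"oger, T.~Telaar and F.~Voigtlaender. Upper and lower bounds for the Lipschitz constant of random neural networks. arXiv:2311.01356, 2023.
\bibitem[Haj{\l}asz(1996)]{hajlasz} P.~Haj{\l}asz. Sobolev spaces on an arbitrary metric space. \emph{Potential Anal.} 5:403--415, 1996.
\bibitem[Hanin(2023)]{hanin} B.~Hanin. Random neural networks in the infinite width limit as Gaussian processes. \emph{Ann. Appl. Probab.} 33, 2023.
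\bibitem[Holzm\"uller and Sch\"olpple(2025)]{holz} D.~Holzm\"uller and M.~Sch\"olpple. Beyond ReLU: how activations affect neural kernels and random wide networks. arXiv:2506.22429, 2025.
\bibitem[Lee et al.(2018)]{lee} J.~Lee, Y.~Bahri, R.~Novak, S.~Schoenholz, J.~Pennington and J.~Sohl-Dickstein. Deep neural networks as Gaussian processes. \emph{ICLR}, 2018.
\bibitem[Long and Sedghi(2019)]{long} P.~M. Long and H.~Sedghi. On the effect of the activation function on the distribution of hidden nodes in a deep network. arXiv:1901.02104, 2019.
\bibitem[Marcus and Shepp(1970)]{marcus} M.~B. Marcus and L.~A. Shepp. Continuity of Gaussian processes. \emph{Trans. Amer. Math. Soc.} 151:377--391, 1970.
\bibitem[Matthews et al.(2018)]{matthews} A.~G. de~G. Matthews, M.~Rowland, J.~Hron, R.~E. Turner and Z.~Ghahramani. Gaussian process behaviour in wide deep neural networks. arXiv:1804.11271, 2018.
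\bibitem[Neal(1996)]{neal} R.~M. Neal. \emph{Bayesian Learning for Neural Networks}. Springer, 1996.
\bibitem[Ossiander(1987)]{ossiander} M.~Ossiander. A central limit theorem under metric entropy with $L_2$ bracketing. \emph{Ann. Probab.} 15:897--919, 1987.
\bibitem[Sendov and Popov(1988)]{sendov} B.~Sendov and V.~A. Popov. \emph{The Averaged Moduli of Smoothness}. Wiley, 1988.
\bibitem[Talagrand(2014)]{talagrand} M.~Talagrand. \emph{Upper and Lower Bounds for Stochastic Processes}. Springer, 2014.
\bibitem[van der Vaart and Wellner(1996)]{vdv} A.~W. van der Vaart and J.~A. Wellner. \emph{Weak Convergence and Empirical Processes}. Springer, 1996.
\bibitem[Wiederhold et al.(2026)]{wiederhold} L.~Wiederhold, N.~Ayday and D.~Ghoshdastidar. Lifting finite-sample Gaussian approximation of wide neural networks to functional convergence. arXiv:2610.18166, 2026.
\bibitem[Yang(2019)]{yang} G.~Yang. Wide feedforward or recurrent neural networks of any architecture are Gaussian processes. \emph{NeurIPS}, 2019.
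\end{thebibliography}

\appendix

\section*{SM A: proof of Lemma~\ref{lem:fidi}}

The feature maps of layer $l$ are $h^{(l)}$ for the first assertion, and $h^{(l)}$ together with the $\partial_\nu h^{(l)}$ for the second. Consider two statements, for $l\ge1$.
\begin{itemize}
\item[$(P_l)$] For all feature maps $H,\tilde H$ of layer $l$ and all $x,y$, the product $\ip{H(x)}{\tilde H(y)}$ converges in probability to a constant, and $\max_i|H_i(x)|\to0$ in probability.
\item[$(Q_l)$] The conditional law given $\cF_l$ of any finite collection of the variables $f_1^{(l+1)}(x,n)$, and of the $\partial_\nu f_1^{(l+1)}(x,n)$ where relevant, converges weakly in probability to a fixed centred Gaussian law.
\end{itemize}
Lindeberg's theorem, applied along subsequences on which the limits in $(P_l)$ hold a.s., shows that $(P_l)$ implies $(Q_l)$. Statement $(P_1)$ holds because the $X_i$ in \eqref{form} are then iid, do not depend on $n$, and have all moments.

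Let $l\ge2$ and assume $(P_{l-1})$. For some $R$, with probability tending to one, the features of layer $l-1$ at $x$ and $y$ have norm at most $R$. On this event, \eqref{growth} bounds the conditional fourth moments of $X_1(x)$ and $\tilde X_1(y)$ given $\cF_{l-1}$. So the conditional mean of $\sum_iH_i(x)^4$ and the conditional variance of $\ip{H(x)}{\tilde H(y)}$ are $O(1/n_l)$. The conditional mean of the inner product is $\E[X_1(x)\tilde X_1(y)\mid\cF_{l-1}]$. By $(Q_{l-1})$ and uniform integrability, it converges in probability to the corresponding Gaussian expectation. Here we use that $\chi$ is continuous a.e.\ and that $f_1^{(l)}(x)$ and $f_1^{(l)}(y)$ have densities. This proves $(P_l)$ and identifies the covariance as \eqref{cov}.

The units of layer $l+1$ are iid given $\cF_l$, and the limit in $(Q_l)$ is deterministic. Hence finitely many units converge jointly to independent copies of that limit. \qed

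\section*{SM B: proof of Lemma~\ref{lem:equi}}

The feature maps of layer $0$ are deterministic and uniformly continuous. We alternate the following two steps.

\emph{From features to units.} Let $H$ be an asymptotically equicontinuous feature map of layer $l$, with $T=H(K)$ small. Let $w$ be a row of weights of layer $l+1$. If $\|x-y\|\le\delta$, then $\pi_jH(x)-\pi_jH(y)$ is one of at most $\exp(2^{j+1})$ vectors, each of norm at most $\md(H,\delta)+2e_j(T)$. The sub-Gaussian maximal inequality and \eqref{chain} give
\[
\E\big[\md(\ip wH,\delta)\mid\cF_l\big]\le C\,\Gamma_j(T)+C\,2^{j/2}\md(H,\delta).
\]
Let $n\to\infty$, then $\delta\to0$, then $j\to\infty$. By the conditional Markov inequality, $\ip wH$ is asymptotically equicontinuous.

\emph{From units to features.} Let $H$ be as in \eqref{form}, let $\rho$ be a mean modulus of $\chi$, and suppose that $f_1^{(l)}(\cdot,n)$ and $Y_1$ are asymptotically equicontinuous. Condition on $\cF_{l-1}$, and suppose that the relevant feature sets of layer $l-1$ have $\Gamma_0\le R$. For $x_0$ in a fixed finite $\delta$-net of $K$, put
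\[
V_i(x_0)=\sup\big\{|X_i(x)-X_i(x_0)|^2:\ x\in K,\ \|x-x_0\|\le2\delta\big\}.
\]
Then $\md(H,\delta)^2\le4\max_{x_0}n_l^{-1}\sum_iV_i(x_0)$. By \eqref{env}, each of these finitely many averages has conditional variance at most $C/n_l$.

Fix $\epsilon\in(0,1]$, and let $E$ be the event that $\md(f_1^{(l)}(\cdot,n),2\delta)$ or $\md(Y_1,2\delta)$ exceeds $\epsilon$. Outside $E$,
\[
V_1(x_0)^{1/2}\le|Y_1(x_0)|\,\osc_\chi\big(f_1^{(l)}(x_0,n),\epsilon\big)+\epsilon\sup_K|\chi(f_1^{(l)}(\cdot,n))| .
\]
By \eqref{shift} with a small $\lambda$, \eqref{env} and the Cauchy--Schwarz inequality,
\[
\max_{x_0}\E[V_1(x_0)\mid\cF_{l-1}]\le C_R\big(\rho(\epsilon)^2+\epsilon^2+\P(E\mid\cF_{l-1})^{1/2}\big).
\]
Let $n\to\infty$, $\delta\to0$, $\epsilon\to0$ and $R\to\infty$, in this order. It follows that $H$ is asymptotically equicontinuous. \qed

\section*{SM C.1: proof of Lemma~\ref{lem:unb}}

After rescaling, the interval is $[0,1]$. Let $\delta_j=2^{-2^j}$ and $\psi_j=\psi(\delta_j)$. For $j\ge2$ let $k_j=\delta_{j-1}/(2\delta_j)=2^{2^{j-1}-1}$. Let $F_J$ consist of the points
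\[
s_\tau=\sum_{j=2}^J2\tau_j\delta_j,\qquad\tau_j\in\{0,\dots,k_j-1\}.
\]
Since $2(k_p-1)\delta_p\le\delta_{p-1}-\delta_p$, the terms with index $p>j$ add up to at most $\delta_j$. So $F_J\subset[0,1]$, and $|s_\tau-s_{\tau'}|\ge\delta_j$ if $\tau$ and $\tau'$ first differ at index $j$.

Take independent standard Gaussians $\xi$, indexed by finite words, and put
\[
W_\tau=\sum_{j=2}^J(\psi_j-\psi_{j+1})\,\xi_{\tau_2\dots\tau_j}.
\]
For $\tau,\tau'$ as above, $\|W_\tau-W_{\tau'}\|_{L^2}\le\sqrt2\,\psi_j\le C\|Z(s_\tau)-Z(s_{\tau'})\|_{L^2}$. Choose $\tau_2,\tau_3,\dots$ successively, each to maximize the next $\xi$. The expected maximum of $k_j$ independent standard Gaussians is at least $c2^{j/2}$, so Proposition~\ref{prop:gauss}(a) gives
\[
\E\max_{F_J}Z\ge c\,\E\max_\tau W_\tau\ge c\sum_{j=2}^J2^{j/2}(\psi_j-\psi_{j+1}).
\]
Writing $\psi_j=\sum_{p\ge j}(\psi_p-\psi_{p+1})$, we see that the full series is at least $c\sum_{j\ge2}2^{j/2}\psi_j=\infty$. \qed

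\section*{SM C.2: proof of Lemma~\ref{lem:lac}}

For $m\ge0$ define $t_m\in(0,1]$ by $\rho(t_m)=2^{-m}\rho(1)$, and let $k_m=\lceil1/t_m\rceil\le2/t_m$. Put $\chi_0(s)=\sum_{m\ge0}2^{-m}\cos(k_ms)$. By \eqref{alpha}, $t_m/t_p\le2^{-(m-p)/\alpha}$ for $p\le m$. If $t_{m+1}<|u|\le t_m$, then
\[
|\chi_0(s+u)-\chi_0(s)|\le2\sum_{p\le m}2^{-p}\frac{t_m}{t_p}+2^{1-m}\le C2^{-m}\le C\rho(|u|).
\]
For $|u|>1$ the final bound holds because $\chi_0$ is bounded. Thus $\chi=2+\epsilon\chi_0$ has the required range and modulus for a small $\epsilon>0$.

Given $t$, let $m$ be the least index with $t_m\le t$, and let $k=k_m$. Then $k\ge1/t$ and $2^{-m}\ge c\rho(\min(t,1))$. The coefficient of $\cos(ks)$ in $\chi$ is at least $\epsilon2^{-m}$. By Parseval's identity, the left side of \eqref{lac} is at least
\[
\pi\epsilon^24^{-m}|P-Q\ee^{\mathrm iku}|^2\ge\pi\epsilon^24^{-m}P^2\sin^2(ku).
\]
Finally, take $P=Q=1$. Since $t^{-1}\int_0^t\sin^2(ku)\dd u\ge1/4$ when $kt\ge1$, we obtain \eqref{exact}. \qed

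\section*{SM D.1: proof of Corollary~\ref{cor}}

By Theorem~\ref{thm2} and Lemma~\ref{lem:lac}, it suffices to find a modulus with $\cD(\rho_L)<\infty=\cD(\rho_{L+1})$. The other depths then follow from $\rho_{l+1}\ge c\rho_l$ near $0$. We use a fractional iterate of the logarithm.

Let $g(x)=x$ on $[0,1]$ and $g(x+1)=\exp g(x)$ for $x\ge0$. This function is $C^1$ and convex, with $g'\ge1$, $g'\to\infty$, and $g'(x)=g(x)g'(x-1)$ for $x\ge1$. Define $\Theta(g(x))=g(x-1/L)$ for $x\ge2$. Then
\[
0<\Theta'(g(x))\le\frac{g(x-1/L)}{g(x)}\le\exp\big(-g'(x-1-1/L)/L\big).
\]
Hence $\Theta'\le\alpha:=\ee^{-1/L}$ and $\Theta(u)=o(u)$. For large $u$, the $L$-th iterate of $\Theta$ is $\log u$.

Set $\rho(t)=\exp(-\Theta(\log(1/t)))$ for $0<t\le\exp(-g(2))$, and extend it continuously by a multiple of $t^\alpha$. This is a modulus. For small $t$,
\[
\rho_L(t)=\frac1{\log(1/t)},\qquad\rho_{L+1}(t)=\exp\big(-\Theta(\log\log(1/t))\big)\ge\frac1{\sqrt{\log(1/t)}} .
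\]
The first function passes the test and the second fails it. \qed

\section*{SM D.2: proof of Proposition~\ref{prop:spike}}

Let $\mathcal X$ be the Banach space of continuous functions with finite norm
\[
\|\phi\|_{\mathcal X}=\sup|\phi|+\sup_{u\ne0}|u|^{-\gamma}\|\phi(\cdot+u)-\phi\|_{L^2(\R)} .
\]
Let $\phi\in\mathcal X$ and use the notation of the proof of Theorem~\ref{thm2}. Integrating over the bias gives $d_{l+1}^2\le C\E|D|^{2\gamma}\le Cd_l^{2\gamma}$. So every Gaussian process $f_1^{(l)}$ has a locally H\"older version, by Kolmogorov's criterion.

Write $a_j=w_{1,j}^{(2)}$ and $S_n(\phi)=\sup_{\|x\|\le1}|n^{-1/2}\sum_{j\le n}a_j\phi(f_j^{(1)}(x))|$. For each outcome, $S_n$ is a continuous seminorm on $\mathcal X$. Hence the sets $\{\phi:\sup_n\P(S_n(\phi)>R)\le1/4\}$, $R=1,2,\dots$, are closed. If the proposition were false, they would cover $\mathcal X$, and by Baire's theorem one of them would contain a ball. Taking differences and rescaling, we would find $R'$ such that
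\begin{equation}\label{baire}
\P(S_n(\phi)>R')\le1/2\qquad\text{for all $n$ and all $\phi$ with }\|\phi\|_{\mathcal X}\le4 .
\end{equation}

Fix $n$. Enumerate the rationals as $(q_p)$, and choose $\delta_p>0$ with $\sum\delta_p^{1/2-\gamma}\le1$ and $\sum\delta_p\le n^{-2}$. Let
\[
\Lambda_p(s)=\min\big(1,(2-|s-q_p|/\delta_p)_+\big),\qquad\phi_k=\min\Big(1,\sum_{p\le k}\Lambda_p\Big).
\]
We have $\|\Lambda_p(\cdot+u)-\Lambda_p\|_{L^2}\le\sqrt{8\delta_p}\,(|u|/\delta_p)^\gamma$, so $\|\phi_k\|_{\mathcal X}\le4$. On the dense open set $O=\bigcup_p(q_p-\delta_p,q_p+\delta_p)$ we have $\phi_k\uparrow1$. All $\phi_k$ vanish outside a set $O'$ of measure at most $4n^{-2}$.

The functions $f_j^{(1)}$ are a.s.\ non-constant and affine. So the inputs $x$ with $f_j^{(1)}(x)\in O$ for all $j\le n$ such that $a_j>0$ form a dense open set. Let $x_*$ be its first rational point in the unit ball, in a fixed enumeration. This point depends only on $(a_j)$ and on the units with $a_j>0$. Given these, each remaining $f_j^{(1)}(x_*)$ has a bounded density, so with probability $1-O(1/n)$ none of them lies in $O'$. On that event
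\[
\liminf_{k\to\infty}S_n(\phi_k)\ge n^{-1/2}\sum_{j\le n}(a_j)_+ .
\]
The right side tends to infinity in probability. This contradicts \eqref{baire} for large $n$ and $k$. \qed

\section*{SM E: proof of Lemma~\ref{lem:grad}}

A Lipschitz $\phi$ has mean modulus $\sqrt t$. Since $\cD(\rho)<\infty$, the ball $K$ is $\psi$-small for $\psi(t)=\rho(t^{2^{-l}})$. Applying Lemma~\ref{lem:prop} $l$ times shows that $h^{(l)}(K,n)$ is $\rho$-small.

We prove the second claim by induction. For $l=0$ the set is a single point. For $l\ge1$ let
\[
T=h^{(l-1)}(K,n),\qquad T'=\partial_\nu h^{(l-1)}(K,n),\qquad S=\partial_\nu h^{(l)}(K,n).
\]
Let $N=n_l$, and let $W$ be the matrix whose rows $w_i$ are the first $N$ rows of weights of layer $l$. Every point of $S$ has the form
\[
\Phi(t,u)=N^{-1/2}\big(\ip{w_i}u\,\phi'(b_i+\ip{w_i}t)\big)_{i\le N},\qquad t\in T,\ u\in T'.
\]
Condition on $\cF_{l-1}$ and suppose that $\Gamma_0(T),\Gamma_0(T')\le R$. As before, \eqref{env} shows that $e_0(S)$ is bounded in probability.

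For a small $\mu>0$ and every unit vector $v$, $\E\exp(\mu\|Wv\|^2)\le2^N$. Fix $J\ge1$. By union bounds, the following hold except with probability $2\sum_{j\ge J}\exp(-2^j)$:
\begin{itemize}
\item $\|Wv\|^2\le C(N+2^p)\|v\|^2$ for every link $v$ of $T'$ of every level $p\ge J$;
\item the conclusion of Lemma~\ref{lem:layer} holds for $\Phi(T,u)$ at level $j$, for all $j\ge J$ and $u\in T'_j$.
\end{itemize}
Since $\phi'$ is bounded, $\|\Phi(t,u)-\Phi(t,\pi_ju)\|\le CN^{-1/2}\|W(u-\pi_ju)\|$. Summing over links, we find an integer $q=q(R)$ such that
\begin{equation}\label{gradent}
e_{j+q}(S)\le C\rho(\eta_j(T))+C\sum_{p\ge j}e_p(T')+CN^{-1/2}\,\Gamma_j(T'),\qquad j\ge J .
\end{equation}

Let $j_*$ be the least integer with $2^{j_*}\ge N$, so that $j_*\ge J$ for large $n$. As $S\subset\R^N$, \eqref{vol} gives $\Gamma_{j_*+q}(S)\le C2^{j_*/2}e_{j_*+q}(S)$. Therefore
\[
\Gamma_{J+q}(S)\le C\sum_{j=J}^{j_*}2^{j/2}e_{j+q}(S)\le C\,\Gamma_J^\rho(T)+C\,\Gamma_J(T').
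\]
In the last step we used \eqref{hardy} for the first term of \eqref{gradent}, exchanged the sums for the second, and used $\sum_{j\le j_*}2^{j/2}\le C\sqrt N$ for the third. Let $n$, then $J$, then $R$ tend to infinity. \qed

\section*{SM F: proof of Theorem~\ref{thm4}}

Let $\phi$ be a primitive of the function $\chi$ of Lemma~\ref{lem:lac}. It is Lipschitz, so the limits have continuous versions. Fix a segment in $\R^I$, parametrized by arc length, and let $Z_l(s)$ be the restriction of $f_1^{(l)}$ to it.

The process $Z_1$ is differentiable in mean square. Suppose that $Z_l$ is, with derivative $\dot Z_l$. Since $\chi$ is bounded and continuous, $\phi(Z_l)$ has mean-square derivative $\chi(Z_l)\dot Z_l$. By \eqref{cov}, the increments of $Z_{l+1}$ and of $\sigma_w\phi(Z_l)$ have the same inner products in $L^2$. So $Z_{l+1}$ has a centred Gaussian mean-square derivative, and
\[
\E|\dot Z_{l+1}(s)-\dot Z_{l+1}(s')|^2=\sigma_w^2\,\E\big|P\chi(Z_l(s))-Q\chi(Z_l(s)+D)\big|^2,
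\]
where $P=\dot Z_l(s)$, $Q=\dot Z_l(s')$ and $D=Z_l(s')-Z_l(s)$. From $\chi\ge1$ we get, by induction, $\|P\|_{L^2}\ge\sigma_w^l$ and $t:=\|D\|_{L^2}\ge\sigma_w^l|s-s'|$.

Write $Z_l=b+Z$ with $b$ independent of $Z$. The variables $P,Q,D$ depend only on $Z$. Given $Z$, the density of $Z_l(s)$ modulo $2\pi$ is bounded below by a constant. By \eqref{lac}, the last display is at least
\[
c\,\rho(\min(t,1))^2\,\E[P^2\sin^2(kD)],\qquad\text{where }kt\ge1 .
\]
The Gaussian variable $kD$ has variance at least $1$, so its density modulo $\pi$ is bounded above by a universal constant. For a small $c$, each of the events $|\sin(kD)|\ge c$ and $|P|\ge c$ thus has probability at least $3/4$. Hence the expectation is bounded below, and
\[
\|\dot Z_{l+1}(s)-\dot Z_{l+1}(s')\|_{L^2}\ge c\,\rho(|s-s'|).
\]
Lemma~\ref{lem:unb} gives $\E\max_{F_J}\dot Z_{l+1}\to\infty$.

Let $\Lambda\in[0,\infty]$ be the Lipschitz constant of $Z_{l+1}$. Each $\dot Z_{l+1}(s)$ is an $L^2$ limit of difference quotients, so it is a.s.\ at most $\Lambda$. Thus $\E\Lambda=\infty$. By continuity, $\Lambda$ is the supremum of the absolute values of countably many jointly Gaussian difference quotients. Proposition~\ref{prop:gauss}(b) gives $\Lambda=\infty$ a.s. Applying this to all segments with rational endpoints, we see that a.s.\ the path $f=f_1^{(l+1)}$ is Lipschitz on no ball.

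Suppose that such a path were differentiable at every point of a ball $K$. Then the closed sets
\[
\{x\in K:\ |f(y)-f(x)|\le k\|y-x\|\text{ for all }y\in K\},\qquad k=1,2,\dots,
\]
would cover $K$. By Baire's theorem one of them would contain a ball, and $f$ would be Lipschitz on it. This is a contradiction. \qed

\end{document}
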